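# Process flexibility with arbitrary plant and product sizes: Distribution-free guarantees and their asymptotic limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study production systems with $n$ plants and $m$ products of arbitrary sizes, in which total capacity equals total expected demand. Demands are independent, and their partial expectations, after scaling by the means, are bounded by those of a given distribution $X$. We show that every such system has a chaining structure with at most $m+kn$ arcs whose expected sales, relative to full flexibility, are at least those of the $k$-chain in the infinite symmetric system with demand $X$. For bounded $X$ with variance $\sigma^2>0$, we also find the best guarantee that structures with $m+kn$ arcs can offer across all such systems. As first $n$ and then $k$ tend to infinity, the minimax fraction of full-flexibility sales that is lost is $(1+o(1))\sigma^2/(2\pi k)$. In this limit, the loss bound for chaining is within a factor $\pi$ of optimal.

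*Keywords:* Process flexibility, distributionally-robust analysis, chaining, unbalanced systems, convex order

## 1. Introduction

A manufacturer typically has many more products than plants, and both vary widely in size. The analytical case for chaining, the design principle of Jordan and Graves [2], has been made mostly for *symmetric* systems, which have as many plants as products, equal capacities and identically distributed demands. Bidkhori, Simchi-Levi and Wei [1] used partial expectations to go beyond this setting. Their bound for unbalanced systems is weaker than their symmetric bound. It also requires the products to split into families that match the plant capacities exactly.

This paper asks what sparse flexibility can guarantee without any condition on the number or the sizes of plants and products. We keep two assumptions of [1]: demands are independent, and total capacity equals total expected demand. We allow $m+kn$ arcs, one for each of the $m$ products and $k$ more for each of the $n$ plants. Apart from the means, we know only upper bounds on the partial expectations of demand, summarized by a distribution $X$.

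We prove two main results. Theorem 1 shows that the ratio to full flexibility achieved by the infinite symmetric $k$-chain can be achieved in every finite system, with no error term. For example, if no demand exceeds twice its mean, then $m+kn$ arcs always secure a fraction $1-1/(2k)$ of the expected sales of full flexibility.

Theorem 2 shows that no other design does much better across all systems. For bounded $X$ with variance $\sigma^2>0$, the minimax loss is asymptotically $\sigma^2/(2\pi k)$, as first $n$ and then $k$ grow. The chain loses at most $\sigma^2/(2(k-1))$. Thus the exponential advantage that expanders have over chains in symmetric systems disappears when the guarantee must hold for every number of products.

### 1.1. Literature Review

For symmetric systems, [3] computes the limiting performance of the long chain through a random walk, and [4] bounds the limiting performance of the $k$-chain using two moments. For the long chain, [5] shows that the per-product gap to full flexibility increases with the system size. For unbalanced systems, [6] proposes design guidelines based on simulation, and [7] shows that $m+n$ arcs suffice in a multi-period model with backlogging and high utilization.

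A second line of work uses sampling and expanders to obtain a fraction $1-\epsilon$ of full-flexibility sales. An average degree of $O(1/\epsilon)$ is used in [3] and [8], and [9] reduces it to $O(\ln(1/\epsilon))$ for symmetric systems. Recently, [11] found the sharp leading constant for large balanced systems with equal capacities.

The closest papers are [1] and [10]. The former gives a bound with leading coefficient $1-\gamma+\gamma^2$ for systems with product families and demands at most twice their means. Here $\gamma$ bounds the normalized partial expectation at the mean. Proposition 2 replaces this coefficient by the best possible one, $1-\gamma/2$. The latter shows that $O((m+n)\ln(1/\epsilon))$ arcs suffice when demands are bounded and every plant and product is small relative to the system. It also allows random capacities, which we do not.

Our Theorem 1 needs neither boundedness nor smallness, and the number of arcs that it adds to the first $m$ does not depend on $m$. When $m=O(n)$ and $\epsilon$ is small, the designs of [10] are sparser than ours. Theorem 2 concerns the worst case over $m$.

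Two of our tools are adapted from earlier work. The construction in Lemma 1 is the one-dimensional projection in convex order of [13]. Lemma 4 is a variant of the probabilistic expander arguments of [9] and [10].

## 2. Model and Assumptions

A *system* consists of capacities $c_1,\dots,c_n>0$ and expected demands $\mu_1,\dots,\mu_m>0$ with
$$\sum_i c_i=\sum_j\mu_j=C.$$
A flexibility structure $\mathscr A$ is a set of plant–product arcs, and $\mathscr F$ is the structure with all arcs. For a demand vector $\mathbf d\ge0$, the sales $S(\mathbf d,\mathscr A)$ equal the maximum flow from plants to products. In particular, $S(\mathbf d,\mathscr F)=\min(C,\sum_jd_j)$.

Let $\Gamma(T)$ be the set of plants adjacent to a set $T$ of products. By the max-flow min-cut theorem, the lost sales are
$$L(\mathbf d,\mathscr A):=\sum_jd_j-S(\mathbf d,\mathscr A)=\max_T\Big\{\sum_{j\in T}d_j-\sum_{i\in\Gamma(T)}c_i\Big\}.\tag{1}$$
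Hence $L$ is convex, nondecreasing, and 1-Lipschitz in each $d_j$.

For integrable random variables, write $U\preceq V$ if $\mathbb E[U]=\mathbb E[V]$ and $\mathbb E[(U-t)^+]\le\mathbb E[(V-t)^+]$ for all $t$. This is the convex order, and we use the following standard facts [12].

- $U\preceq V$ if and only if $\mathbb E[f(U)]\le\mathbb E[f(V)]$ for all convex $f$. In that case $U$ lies in every closed interval in which $V$ lies.
- The order is preserved under sums of independent variables.
- If $\mathbb E[V]=0$ and $0\le s\le s'$, then $sV\preceq s'V$.
- Let $q_U$ be the nonincreasing quantile function of $U$, and let $Q_U(p)=\int_0^pq_U$. For variables with equal means, $U\preceq V$ if and only if $Q_U\le Q_V$.

Fix a nonconstant random variable $X\ge0$ with mean 1. The class $\mathcal P(X)$ consists of all vectors $\mathbf D$ of independent demands with $D_j\preceq\mu_jX$ for every $j$. It contains $\mathbf D^*=(\mu_1X_1,\dots,\mu_mX_m)$, where the $X_j$ are independent copies of $X$. Replacing one coordinate at a time gives
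$$\mathbb E[L(\mathbf D,\mathscr A)]\le\mathbb E[L(\mathbf D^*,\mathscr A)],\qquad\forall\,\mathbf D\in\mathcal P(X).\tag{2}$$

The model of [1] is a special case. There, $0\le D_j\le\theta\mu_j$, and $D_j$ is *$\gamma$-centralized*, meaning that $\mathbb E[(D_j-\mu_j)^+]\le\gamma\mu_j$, where $0<\gamma\le(\theta-1)/\theta$. Partial expectations are convex in the threshold, so this class is $\mathcal P(X)$ for the three-point distribution of [14]:
$$\mathbb P[X=0]=\gamma,\qquad\mathbb P[X=\theta]=\frac{\gamma}{\theta-1},\qquad\mathbb P[X=1]=1-\frac{\theta\gamma}{\theta-1}.\tag{3}$$
Its variance is $\gamma\theta$.

Finally, we define the symmetric benchmark. For an integer $k\ge1$, let $W\in[0,k-1]$ be independent of $X$ and have the stationary distribution of the reflected random walk
$$W\overset d=\min\{k-1,(W+1-X)^+\}.\tag{4}$$
Set
$$\ell_k:=\mathbb E[(X-1-W)^+],\qquad\beta:=\mathbb E[W],\qquad\alpha:=k-1-\beta.$$
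In a symmetric system, the $k$-chain lets plant $i$ produce products $i,\dots,i+k-1$ cyclically. With unit capacities and i.i.d. demands $X$, the ratio of its expected sales to those of $\mathscr F$ tends to $1-\ell_k$ as the system grows (see [3], [4]).

## 3. Carrying Imbalance along a Chain

In this section, we construct a rule for passing excess demand from one product to the next. The amount passed must satisfy two requirements. It must be no more variable than in the symmetric chain, so that little is lost at each step. It must also be no more variable than the true cumulative imbalance, so that we can compare with full flexibility. The next lemma lets us meet both.

**Lemma 1.** *Let $a\le0\le b$ and $\bar V=\max\{a,\min\{V,b\}\}$, and suppose that $\mathbb E[V]=\mathbb E[\bar V]=0$. If $U\preceq V$, then there is a function $Z$ of $U$ such that*
$$Z\preceq\bar V,\qquad Z\preceq U,\qquad\mathbb E[(U-Z)^+]\le\mathbb E[(V-b)^+].$$

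*Proof.* Both $\bar V$ and $V-\bar V$ are nondecreasing functions of $V$. Therefore $Q_V-Q_{\bar V}=Q_{V-\bar V}$. This function is concave, vanishes at 0 and 1, and has maximum $\mathbb E[(V-b)^+]$.

Let $H$ be the least concave majorant of $Q_U-Q_{\bar V}$ on $[0,1]$. Then $0\le H\le Q_V-Q_{\bar V}$. The function $Q:=Q_U-H$ is continuous, vanishes at 0 and 1, and satisfies $Q\le\min(Q_U,Q_{\bar V})$.

We claim that $Q$ is concave. Fix $p\in(0,1)$. If $Q(p)=Q_{\bar V}(p)$, a supporting line of $Q_{\bar V}$ at $p$ also supports $Q$ from above. Otherwise $H$ is affine near $p$, so $Q$ is concave near $p$. In both cases $Q$ has a local supporting line from above at $p$. Now suppose that $Q$ minus one of its chords had a negative minimum between the endpoints of that chord. The difference would be constant near every minimizer, which is impossible at the leftmost one. This proves the claim.

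Write $U=q_U(\omega)$ with $\omega$ uniform on $(0,1)$, and set $Z=Q'(\omega)$. Both terms of $q_U=Q'+H'$ are nonincreasing, so both are constant wherever $q_U$ is. Hence $Z$ is a function of $U$. Since $Q_Z=Q$, both order relations hold. Finally,
$$\mathbb E[(U-Z)^+]=\int_0^1(H')^+=\max H\le\mathbb E[(V-b)^+].\qquad\square$$

**Proposition 1.** *Let $\mathbf D\in\mathcal P(X)$, and let $0=s_0\le s_1\le\dots\le s_m$ with $s_j\ge\mu_j$. There are random variables $Z_0=0,Z_1,\dots,Z_m$, with $Z_j$ a function of $D_1,\dots,D_j$, such that for all $j\ge1$,*
$$-\alpha s_j\le Z_j\le\beta s_j,\qquad Z_j\preceq\sum_{l\le j}(D_l-\mu_l),\qquad\mathbb E[(Z_{j-1}+D_j-\mu_j-Z_j)^+]\le\ell_k\mu_j.$$

*Proof.* Let $V=\beta-W$, which has mean zero and lies in $[-\alpha,\beta]$. By (4), truncating $V+X-1$ to this interval gives a variable distributed as $V$. Also, $\mathbb E[(V+X-1-\beta)^+]=\ell_k$. We construct $Z_j$ by induction, maintaining $Z_j\preceq s_jV$, which implies the first assertion.

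Let $\xi$ be an independent Bernoulli variable with mean $\mu_j/s_j$. Jensen's inequality gives
$$D_j-\mu_j\preceq\mu_j(X-1)\preceq s_j\xi(X-1).$$
Moreover, $Z_{j-1}\preceq s_{j-1}V\preceq s_jV$, and $Z_{j-1}$ is independent of $D_j$. Hence
$$U_j:=Z_{j-1}+D_j-\mu_j\preceq s_j\big(V+\xi(X-1)\big).$$
Truncating the right side to $[-\alpha s_j,\beta s_j]$ gives a variable distributed as $s_jV$. The expected excess of the right side over $\beta s_j$ is $\ell_k\mu_j$.

Lemma 1 now gives a function $Z_j$ of $U_j$ with $Z_j\preceq s_jV$ and $\mathbb E[(U_j-Z_j)^+]\le\ell_k\mu_j$. It also gives $Z_j\preceq U_j\preceq\sum_{l\le j}(D_l-\mu_l)$, where the last step uses the induction hypothesis. $\square$

## 4. Distribution-Free Analysis for Chaining Structures

### 4.1. Process Flexibility Structures

We first define a chain for an arbitrary system. Label the products so that $\mu_1\le\dots\le\mu_m$, and put $\mu_0=a_0=0$ and $a_j=\mu_1+\dots+\mu_j$. Let $\tau$ be the largest index in $\{0,\dots,m-1\}$ with $a_\tau+\beta\mu_\tau\le C$. Product $j$ receives the *window*
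$$J_j=\begin{cases}[(a_{j-1}-\alpha\mu_j)^+,\ a_j+\beta\mu_j],&j\le\tau,\\ [(a_\tau-\alpha\mu_{\tau+1})^+,\ C],&j>\tau.\end{cases}$$

Next, identify the endpoints of $[0,C]$. Place the plants around the resulting circle as consecutive intervals of lengths $c_1,\dots,c_n$, starting from a point $u$. Connect each product to the plants that overlap its window in positive length. The structure $\mathscr C_k$ is obtained by choosing $u$ to minimize the number of arcs. It depends on $X$ only through the number $\beta$.

**Lemma 2.** *The structure $\mathscr C_k$ has at most $m+kn$ arcs.*

*Proof.* The choice of $\tau$ gives $C-a_\tau\le(1+\beta)\mu_{\tau+1}$. Hence $|J_j|\le k\mu_j$ for every $j$. The degree of product $j$ is at most one plus the number of plant boundaries inside $J_j$. For uniformly random $u$, its expected degree is therefore at most $1+nk\mu_j/C$. Summing over $j$ proves the lemma. $\square$

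The following deterministic bound applies to any structure described by windows.

**Lemma 3.** *Order the products arbitrarily, and let $a_j$ be the partial sums of their means. Let $J_j$ be closed intervals with $[a_{j-1},a_j]\subseteq J_j\subseteq[0,C]$. Suppose that $\sum_{i\in\Gamma(T)}c_i\ge|\bigcup_{j\in T}J_j|$ in $\mathscr A$ for every $T$. If $y_0=0,y_1,\dots,y_m$ satisfy $\min J_j\le y_{j-1}^+$ and $\max J_j\ge y_j$ for all $j$, then*
$$L(\mathbf d,\mathscr A)\le\sum_j(d_j-y_j+y_{j-1})^+.$$

*Proof.* Fix $T$, and consider a connected component $[s,t]$ of $\bigcup_{j\in T}J_j$. Let $p$ and $q$ be the smallest and largest labels in $T$ whose windows lie in this component. If $s=0$, reset $p$ to 1. In either case $s\le y_{p-1}$ and $t\ge y_q$, so
$$\sum_{j=p}^qd_j-(t-s)\le\sum_{j=p}^q(d_j-y_j+y_{j-1})^+.$$
The component contains $[a_{p-1},a_q]$, so different components have disjoint label ranges $\{p,\dots,q\}$. These ranges cover $T$. Since $\mathbf d\ge0$, summing over components and applying (1) completes the proof. $\square$

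### 4.2. Systems with Arbitrary Capacities and Expected Demands

**Theorem 1.** *For every system and every integer $k\ge1$, the structure $\mathscr C_k$ has at most $m+kn$ arcs and satisfies*
$$\mathbb E[S(\mathbf D,\mathscr C_k)]\ge(1-\ell_k)\,\mathbb E[S(\mathbf D,\mathscr F)],\qquad\forall\,\mathbf D\in\mathcal P(X).$$

*Proof.* Apply Proposition 1 with $s_j=\mu_j$. Products $\tau+1,\dots,m$ have the same neighbors, so we may merge them into one product with mean $M=C-a_\tau$. Apply Lemma 3 to the merged system, with $y_j=a_j+Z_j$ for $j\le\tau$ and $y_{\tau+1}=C$. Taking expectations gives
$$\mathbb E[L(\mathbf D,\mathscr C_k)]\le\ell_k(C-M)+I,\qquad I:=\mathbb E\Big[\Big(Z_\tau+\sum_{j>\tau}D_j-M\Big)^+\Big].$$

We bound $I$ in two ways. The order relation in Proposition 1 and independence give
$$I\le\mathbb E\Big[\Big(\sum_jD_j-C\Big)^+\Big]=C-\mathbb E[S(\mathbf D,\mathscr F)].$$
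Also, $Z_\tau+\sum_{j>\tau}D_j-M$ has mean zero, and $Z_\tau\le\beta\mu_\tau\le M$. Therefore
$$I=\mathbb E\Big[\Big(M-Z_\tau-\sum_{j>\tau}D_j\Big)^+\Big]\le\mathbb E[M-Z_\tau]=M.$$
Using the second bound and then the first,
$$\mathbb E[S(\mathbf D,\mathscr C_k)]\ge C-I-\ell_k(C-M)\ge(1-\ell_k)(C-I)\ge(1-\ell_k)\,\mathbb E[S(\mathbf D,\mathscr F)].\qquad\square$$

Theorem 1 turns any lower bound for the infinite symmetric $k$-chain under $X$ into a guarantee for all finite systems. Its budget exceeds the $kn$ arcs of the symmetric $k$-chain by one arc per product. For $k=1$ this excess is essentially necessary, because a generic system needs $m+n-1$ arcs just to serve its expected demand.

**Corollary 1.** *In every system, the ratio $\mathbb E[S(\mathbf D,\mathscr C_k)]/\mathbb E[S(\mathbf D,\mathscr F)]$ for $\mathbf D\in\mathcal P(X)$ is at least*

*(a) $1-\gamma(\theta-1)/\theta$, if $k=2$ and $X$ is given by (3) with $\theta\ge2$;*

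*(b) $1-\gamma/k$, if $X$ is given by (3) with $\theta=2$;*

*(c) $1-\sigma^2/(2(k-1))$, if $k\ge2$ and $X$ has variance $\sigma^2<\infty$.*

*Proof.* Let $Y=W+1-X$, and let $W'$ be its truncation to $[0,k-1]$. Since $\mathbb E[Y]=\mathbb E[W']$, we have $\ell_k=\mathbb E[(Y-k+1)^+]$.

In (a), $W\in\{0,1\}$ with $\mathbb P[W=1]=(\theta-1)/\theta$. In (b), $W$ is uniform on $\{0,\dots,k-1\}$. In both cases $\ell_k=\gamma\,\mathbb P[W=k-1]$. For (c), note that $Y^2-W'^2\ge2(k-1)(Y-k+1)^+$, and the left side has expectation $\sigma^2$. $\square$

In (a) and (b), the structure does not depend on $\gamma$. Any demand that lies between zero and twice its mean is $\frac12$-centralized. For independent demands of this kind, $\mathscr C_k$ thus achieves the ratio $1-1/(2k)$ with no further information.

### 4.3. Systems with Product Families

We now return to the unbalanced model of [1]. The products are divided into $n$ families, and $c_i$ is the total expected demand of family $i$. Let $\nu_i$ be the largest mean in family $i$, with $\nu_1\le\dots\le\nu_n$. In the long chain $\mathscr C$ of [1], plant $i$ produces family $i$ and the largest product of the next family, cyclically. This structure has at most $m+n$ arcs.

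**Proposition 2.** *In a system with product families, every $\mathbf D\in\mathcal P(X)$ satisfies*
$$\mathbb E[S(\mathbf D,\mathscr C)]\ge(1-\ell_2)C-\beta\nu_n,$$
*where $\beta\le1$ is computed for $k=2$.*

*Proof.* List the products family by family, with the largest product of each family first. Let $s_j=\nu_i$ for $j$ in family $i$, and apply Proposition 1 with $k=2$. Put
$$y_j=a_j+Z_j-\beta s_j\in[a_j-s_j,\,a_j].$$

Place the plants in order on $[0,C]$ and discard the arc that closes the chain. Let $J_j$ be the union of the intervals of the plants adjacent to $j$. Then $J_j\supseteq[a_{j-1}-s_{j-1},a_j]$. For the first product of a family $i>1$, this holds because $c_{i-1}\ge\nu_{i-1}$. For a later product of family $i$, it holds because a product of mean $\nu_i$ precedes it within plant $i$. For $j=1$ it is trivial. Lemma 3 gives
$$\mathbb E[L(\mathbf D,\mathscr C)]\le\sum_j\big(\ell_2\mu_j+\beta(s_j-s_{j-1})\big)=\ell_2C+\beta\nu_n.\qquad\square$$

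For $\gamma$-centralized demands with $\theta=2$, the bound is $(1-\gamma/2)C-\nu_n/2$. Large symmetric systems show that the coefficient of $C$ cannot be improved.

## 5. The Best Possible Guarantee

In this section, we allow all structures with the same arc budget. Define the minimax loss
$$\epsilon(n,k):=\sup_{m,\mathbf c,\boldsymbol\mu}\ \min_{|\mathscr A|\le m+kn}\ \sup_{\mathbf D\in\mathcal P(X)}\left(1-\frac{\mathbb E[S(\mathbf D,\mathscr A)]}{\mathbb E[S(\mathbf D,\mathscr F)]}\right),$$
where the first supremum is over all systems with $n$ plants.

**Theorem 2.** *If $X$ is bounded and has variance $\sigma^2>0$, then*
$$\lim_{k\to\infty}k\liminf_{n\to\infty}\epsilon(n,k)=\lim_{k\to\infty}k\limsup_{n\to\infty}\epsilon(n,k)=\frac{\sigma^2}{2\pi}.$$

For the model of [1], the minimax loss is therefore asymptotically $\gamma\theta/(2\pi k)$. The bound in Corollary 1(c), which holds for every $n$, exceeds the minimax loss by a factor that tends to $\pi$ in this limit.

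We prove the two directions separately. Throughout, $\theta\ge2$ is an upper bound on $X$. Constants in $O(\cdot)$ may depend on $X$. Those in $O_k(\cdot)$ may also depend on $k$ and on the tolerance $\eta$ below, but not on the system.

### 5.1. The Lower Bound

Let $r=\lceil\pi k^2/(2\sigma^2)\rceil$. Consider $n$ plants of capacity $r$ and $m=rn$ products with i.i.d. demands $X$. We show that every structure with at most $m+kn$ arcs satisfies
$$\mathbb E[L(\mathbf D^*,\mathscr A)]\ge\Big(\frac14-o(1)\Big)kn,\tag{5}$$
where $o(1)\to0$ as $k\to\infty$, uniformly in $n$ and $\mathscr A$. We may assume that the left side is at most $kn$.

Call a product *dedicated* if it has degree one, and let $r_i$ be the number of products dedicated to plant $i$. Let $m_0$ and $m_2$ count the products of degree zero and of degree at least two. The budget gives $m_2\le kn+m_0$. By (1) and Jensen's inequality,
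$$m_0+\sum_i(r_i-r)^+\le L(\boldsymbol\mu,\mathscr A)\le kn.$$
Since $\sum_i(r-r_i)=m_0+m_2$, it follows that $\sum_i(r-r_i)^+\le3kn$. Consequently,
$$\sum_i\sqrt{r_i}\ge\sum_i\Big(\sqrt r-\frac{(r-r_i)^+}{\sqrt r}\Big)\ge n\sqrt r-O(n).\tag{6}$$

Let $Y_i$ be the demand dedicated to plant $i$, minus $r_i$. Put plant $i$ in a random set $P$ when $Y_i$ falls in the upper half of its distribution, breaking ties independently at random. Plants then belong to $P$ independently, each with probability $1/2$. The quantity $\mathbb E[Y_i\mathbf 1_{i\in P}]=Q_{Y_i}(1/2)\ge0$ depends only on $r_i$, and we denote it by $g(r_i)$. By the central limit theorem and uniform integrability, $g(t)/\sqrt t\to\sigma/\sqrt{2\pi}$. Thus (6) gives
$$\sum_ig(r_i)\ge\Big(\frac12-o(1)\Big)kn.$$

Apply (1) to the set of products whose neighbors all lie in $P$. The set $P$ is independent of every non-dedicated demand, so
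$$\mathbb E[L(\mathbf D^*,\mathscr A)]\ge\sum_ig(r_i)+\sum_j2^{-\deg(j)}-\frac m2\ge\sum_ig(r_i)-\frac{kn}4.$$
The last step uses $2^{-d}\ge\frac12-\frac{d-1}4$ for integers $d\ge0$. This proves (5).

Full flexibility loses at most $\sigma\sqrt{rn}$ in expectation and sells at most $rn$. Therefore
$$\liminf_{n\to\infty}\epsilon(n,k)\ge\Big(\frac14-o(1)\Big)\frac kr=(1-o(1))\frac{\sigma^2}{2\pi k}.$$

### 5.2. The Upper Bound

We need two lemmas, whose proofs are in the appendix. The first pools a group of plants and products using logarithmically many arcs per node.

**Lemma 4.** *Consider plants with nominal sizes $b_i>0$ and products with nominal sizes $v_j>0$, where $\sum_ib_i=\sum_jv_j=B$. Let $0<\delta\le1/4$ and $\lambda=5\theta(3+2\ln(\theta/\delta))$. Let $N\ge\lambda$ be an integer that is at least the number of plants and at least the number of products.*

*There is a random structure with at most $8\lambda N$ arcs that has the following property. For any fixed capacities $e_i\in[0,\theta b_i]$ with $\sum_ie_i\ge B/2$ and any fixed demands $d_j\in[0,\theta v_j]$, its sales are at least $\min(\sum_ie_i,\sum_jd_j)-\delta B$, except with probability at most $8\exp(-\delta N/\theta)$.*

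The second lemma treats identical plants with many identical products.

**Lemma 5.** *Fix $\eta>0$. For every sufficiently large $k$ and every integer $r\ge k^{3/4}$, there is an integer $w$ with the following property. The system with $w$ plants of capacity $r$ and $wr$ products with i.i.d. demands $X$ has a structure with at most $w(r+k)$ arcs and expected lost sales at most $(1+\eta)wr\sigma^2/(2\pi k)$.*

Fix $\eta\in(0,1)$, let $k$ be large, and put $k'=\lfloor(1-\eta)k\rfloor$ and $\epsilon'=(1+\eta)\sigma^2/(2\pi k')$. Take any system with $n$ plants, scaled so that $C=n$.

*Step 1: Dividing the system.* Place the products on $[0,n]$ as consecutive intervals of lengths $\mu_j$, in increasing order. Place the plants on $[0,n]$ in any order. Call a product *interior* to a plant if its mean is at most 1 and its interval lies within that plant's interval. At most $2n$ products are interior to no plant.

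If plant $i$ has at least $k^{3/4}$ interior products, they form a *cell*. We reserve for them a part of the plant's capacity equal to their total mean $\kappa_i$. All other products and all unreserved capacity form the *pool*. The pool has at most $n(k^{3/4}+2)$ products. Its capacity and its expected demand are both $B=n-\sum_i\kappa_i$. We serve the cells and the pool separately.

*Step 2: The cells.* Let $\bar\mu_i\le1$ be the largest mean in cell $i$. Since $\operatorname{Var}(D_j)\le\sigma^2\mu_j^2$, a cell whose products are all dedicated to its plant loses at most $\sigma\sqrt{\kappa_i\bar\mu_i}$ in expectation. We leave a cell dedicated if $\bar\mu_i\le k^{-4}$ or $\kappa_i>k^4$. Because $\sum_i\sqrt{\kappa_i}\le n$ and $\sum_i\kappa_i\le n$, these cells lose at most $2\sigma n/k^2$ in total. Any other cell loses at most $\sigma k^2$ if it is left dedicated.

Round each mean down to an integer power of $1+k^{-2}$. Cells are disjoint runs of the sorted list. If a cell contains two rounded values, it therefore contains the first product in the list with the larger value. Hence only $O_k(1)$ of the remaining cells are of this kind, and we leave them dedicated.

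Each cell still remaining has a type $(r,\mu)$, meaning that it has $r$ products whose means all round to $\mu$. Here $k^{-4}/2\le\mu\le1$ and $k^{3/4}\le r\le2k^8$, so there are $O_k(1)$ types. Divide the cells of each type into blocks of the size $w$ given by Lemma 5 for $k'$ and $r$. Use the structure of that lemma in each block, and leave the $O_k(1)$ leftover cells dedicated.

Within a block, $\kappa_i\ge r\mu$ and $\mu_j-\mu\le k^{-2}\mu_j$. By (2) and the Lipschitz property of $L$, the block loses at most a fraction $\epsilon'+k^{-2}$ of its expected demand. Thus, for every $\mathbf D\in\mathcal P(X)$, the cells together lose at most
$$\epsilon'(n-B)+O(n/k^2)+O_k(1)\tag{7}$$
in expectation. They use one arc per product and at most $k'n$ further arcs.

*Step 3: The pool.* If $B>0$, apply Lemma 4 to the pool, with its capacities and means as nominal sizes, $\delta=k^{-2}$ and $N=\lceil n(k^{3/4}+2)\rceil$. This uses $O(nk^{3/4}\ln k)\le\eta kn$ arcs, so the total is within the budget. We need one realization of the structure that works for every $\mathbf D\in\mathcal P(X)$.

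Call a pool product *heavy* if $\mu_j>\sqrt n$, and *light* otherwise. There are at most $\sqrt n$ heavy products. Consider the grid of heavy demand vectors whose $j$th coordinate is a multiple of $\delta\mu_j$ in $[0,\theta\mu_j]$. It has at most $(1+\theta/\delta)^{\sqrt n}$ points. For large $n$,
$$8(1+\theta/\delta)^{\sqrt n}\exp(-\delta N/\theta)\le\delta.$$
Draw the light demands from $\mathbf D^*$. By averaging, some realization of the structure violates the sales bound of Lemma 4 with probability at most $\delta$ at every grid point. Fix this realization.

At each grid point, the expected gap between its sales and those of a fully flexible pool is at most $2\delta B$. Rounding down shows that the expected gap is at most $3\delta B$ for every heavy demand vector.

Now replace the light demands by those of any $\mathbf D\in\mathcal P(X)$. As in (2), the expected lost sales of the structure do not increase. Under either distribution, total light demand has standard deviation at most $\sigma n^{3/4}$. The expected lost sales of the fully flexible pool therefore change by at most $2\sigma n^{3/4}$. Since heavy and light demands are independent, the expected gap in the pool is at most
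$$3n/k^2+2\sigma n^{3/4}.\tag{8}$$

*Step 4: Combining the bounds.* Let $R$ be the total demand of the pool. The total demand of the cells has mean $n-B$ and standard deviation at most $\sigma\sqrt n$. Hence
$$n-B-\sigma\sqrt n\le\mathbb E[S(\mathbf D,\mathscr F)]\le\mathbb E[\min(B,R)]+n-B+\sigma\sqrt n.$$
Together with (7) and (8), this shows that our structure $\mathscr A$ satisfies
$$\mathbb E[S(\mathbf D,\mathscr F)]-\mathbb E[S(\mathbf D,\mathscr A)]\le\epsilon'\,\mathbb E[S(\mathbf D,\mathscr F)]+O(n/k^2)+O_k(n^{3/4}).$$
Total demand never exceeds $\theta n$, so $\mathbb E[S(\mathbf D,\mathscr F)]\ge n/\theta$. It follows that
$$\limsup_{n\to\infty}\epsilon(n,k)\le\epsilon'+O(k^{-2}).$$
Multiplying by $k$, and letting $k\to\infty$ and then $\eta\to0$, completes the proof of Theorem 2. $\square$

## References

[1] H. Bidkhori, D. Simchi-Levi, Y. Wei, Analyzing process flexibility: A distribution-free approach with partial expectations, Operations Research Letters 44 (3) (2016) 291–296.

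[2] W. Jordan, S. Graves, Principles on the benefits of manufacturing process flexibility, Management Science 41 (4) (1995) 577–594.

[3] M. C. Chou, G. A. Chua, C.-P. Teo, H. Zheng, Design for process flexibility: Efficiency of the long chain and sparse structure, Operations Research 58 (1) (2010) 43–58.

[4] X. Wang, J. Zhang, Process flexibility: A distribution-free bound on the performance of k-chain, Operations Research 63 (3) (2015) 555–571.

[5] D. Simchi-Levi, Y. Wei, Understanding the performance of the long chain and sparse designs in process flexibility, Operations Research 60 (5) (2012) 1125–1141.

[6] T. Deng, Z.-J. M. Shen, Process flexibility design in unbalanced networks, Manufacturing & Service Operations Management 15 (1) (2013) 24–32.

[7] C. Shi, Y. Wei, Y. Zhong, Process flexibility for multiperiod production systems, Operations Research 67 (5) (2019) 1300–1320.

[8] M. C. Chou, G. A. Chua, C.-P. Teo, H. Zheng, Process flexibility revisited: The graph expander and its applications, Operations Research 59 (5) (2011) 1090–1105.

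[9] X. Chen, J. Zhang, Y. Zhou, Optimal sparse designs for process flexibility via probabilistic expanders, Operations Research 63 (5) (2015) 1159–1176.

[10] X. Chen, T. Ma, J. Zhang, Y. Zhou, Optimal design of process flexibility for general production systems, Operations Research 67 (2) (2019) 516–531.

[11] W. Li, X. Niu, Y. Wei, J. Xu, Optimality of random regular graphs in sparse network designs, arXiv:2606.14995 (2026).

[12] M. Shaked, J. G. Shanthikumar, Stochastic Orders, Springer, 2007.

[13] A. Alfonsi, J. Corbetta, B. Jourdain, Sampling of probability measures in the convex order by Wasserstein projection, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 56 (3) (2020) 1706–1729.

[14] A. Ben-Tal, E. Hochman, More bounds on the expectation of a convex function of a random variable, Journal of Applied Probability 9 (1972) 803–812.

## Appendix A. Additional Proofs

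*Proof of Lemma 4.* Scale so that $B=N$. Place the plants on one copy of $[0,N]$ and the products on another, according to their nominal sizes. Cut each copy into $N$ unit intervals, called atoms. Join each plant atom to each product atom independently with probability $\lambda/N$. For every joined pair, connect all plants overlapping the first atom to all products overlapping the second. Each side has at most $2N$ overlaps, so the expected number of arcs is at most $4\lambda N$.

Spread each $e_i$ and $d_j$ uniformly over its interval. Every atom then has weight at most $\theta$. A flow between atoms gives a flow of the same value in the structure, by proportional splitting. Let
$$H=\max\Big(\sum_ie_i,\sum_jd_j\Big)\in[N/2,\theta N],\qquad h=H/\theta.$$

Suppose that the sales bound fails. A minimum cut then gives two sets of atoms, on opposite sides and with no joined pair between them, whose weights $u\le u'$ satisfy $u+u'>H+\delta N$. In particular, $u>\delta N$. Put $t=\lceil\min(u,H/2)/\theta\rceil$, so that $\delta N/\theta\le t\le h/2+1$. The lighter set has at least $t$ atoms, and $u'>H-\theta t$. Thus some $t$ atoms on one side have non-neighbors of total weight greater than $H-\theta t$.

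Fix a set of $t$ atoms on one side. Let $\theta\omega_a$ be the weight of atom $a$ on the other side, and let $\zeta_a$ indicate that $a$ is joined to the set. The $\zeta_a$ are independent, and $\mathbb P[\zeta_a=0]\le\rho:=\exp(-\lambda t/N)$. The event above is
$$\Big(h-\sum_a\omega_a\Big)+\sum_a\omega_a\zeta_a<t.$$
Let $z=\rho t/h<1$. Since $\omega_a\le1$, Jensen's inequality gives $\mathbb E[z^{\omega_a\zeta_a}]\le(\rho+z)^{\omega_a}$. Since also $h\ge\sum_a\omega_a$, Markov's inequality bounds the probability of the event by
$$z^{-t}(\rho+z)^h\le(\mathrm eh/t)^t\rho^{\,h-t}\le(\mathrm eN/t)^t\exp\Big(-\frac{\lambda t}{5\theta}\Big).$$
Here we used $h-t\ge N/(4\theta)-1\ge N/(5\theta)$, which holds because $N\ge\lambda\ge20\theta$.

Each side has at most $(\mathrm eN/t)^t$ sets of $t$ atoms, and $N/t\le\theta/\delta$. By the choice of $\lambda$, the union bound for one side and one value of $t$ is at most $\exp(-t)$. Summing over both sides and all $t\ge\delta N/\theta$ gives at most $4\exp(-\delta N/\theta)$.

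Finally, condition on the structure having at most $8\lambda N$ arcs. This event has probability at least $1/2$, so the failure probability at most doubles. $\square$

*Proof of Lemma 5.* Put $s=\sigma\sqrt r$ and $x=k/s$. The permitted loss per plant is $(1+\eta)s/(2\pi x)$. If the lemma were false, it would fail along a sequence of pairs $(k,r)$ with $k\to\infty$ and with $x$ converging in $[0,\infty]$. In each of the three cases below, we construct a suitable structure for all late terms of the sequence.

*Case 1: $x\to0$.* Take $w=1$. The expected loss is at most $s$, which is eventually less than $s/(2\pi x)$.

*Case 2: $x\to x_0\in(0,\infty)$.* Here $r$ is of order $k^2$. Fix $w$ and let $f=\lfloor k/w\rfloor$. For each pair of plants, connect $2f$ products to both plants. Dedicate $r-(w-1)f$ further products to each plant. This uses all $wr$ products and at most $w(r+k)$ arcs.

Let $Y_i$ be the centered dedicated demand of plant $i$. For a set $P$ of plants, the expected demand of the products confined to $P$, minus the capacity of $P$, is $-f|P|(w-|P|)$. The demand shared by each pair has standard deviation $O(\sqrt k)=o(s)$. By (1),
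$$\mathbb E[L]\le\mathbb E\Big[\max_P\Big\{\sum_{i\in P}Y_i-f|P|(w-|P|)\Big\}\Big]+o(s).$$
The variables $Y_i/s$ have bounded second moments and converge in distribution to independent standard normals $G_1,\dots,G_w$. Also, $f/s\to x_0/w$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $F_w$ be the empirical distribution function of $G_1,\dots,G_w$. For every $t$, the sum of the $t$ largest $G_i$, divided by $w$, differs from $Q_{G_1}(t/w)$ by at most $\int|F_w-\Phi|$. This integral has mean at most $\int\sqrt{\Phi(1-\Phi)/w}=O(w^{-1/2})$. Therefore
$$\limsup\frac{\mathbb E[L]}{ws}\le\sup_{0<q<1}\{Q_{G_1}(q)-x_0q(1-q)\}+O(w^{-1/2}).$$

Write $q=1-\Phi(z)$, so that $Q_{G_1}(q)=\varphi(z)$. Comparing a square with its circumscribed disc gives
$$(1-2q)^2=\mathbb P\big[|G_1|\le|z|,\,|G_2|\le|z|\big]\le\mathbb P[G_1^2+G_2^2\le2z^2]=1-2\pi\varphi(z)^2.$$
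Hence $q(1-q)\ge\pi\varphi(z)^2/2$, and
$$Q_{G_1}(q)-x_0q(1-q)\le\varphi(z)-\frac{\pi x_0}2\varphi(z)^2\le\frac1{2\pi x_0}.$$
A sufficiently large fixed $w$ therefore gives the required bound.

*Case 3: $x\to\infty$.* Let $h=\lceil s\sqrt x\rceil$. Since $k\le r^{4/3}$, we have $h=O(r^{11/12})$, so eventually $h<r$. Dedicate $r-h$ products to each plant, and let $Y_i$ be their centered total demand. Plant $i$ loses $(Y_i-h)^+$ on these products and has at least $e_i=\min\{2h,(h-Y_i)^+\}$ capacity left. Because $X$ is bounded, $\mathbb E[Y_i^4]=O(s^4)$. Thus
$$\mathbb E[(|Y_i|-h)^+]\le\frac{\mathbb E[Y_i^4]}{h^3}=O(sx^{-3/2}),\qquad\mathbb E[e_i]\ge h-O(sx^{-3/2}).$$

Connect the other $wh$ products using Lemma 4, with $b_i=h$, $v_j=1$, $N=wh$ and $\delta=x^{-2}$. This takes $O(h\ln x)=o(sx)=o(k)$ arcs per plant, which is within the budget.

Fix a late term $(k,r)$ of the sequence and let $w\to\infty$. By the law of large numbers, $\sum_ie_i/w\to\mathbb E[e_1]>h/2$, and the non-dedicated demand per plant tends to $h$. The failure probability in Lemma 4 tends to zero, and the lost sales per plant are bounded. For large $w$, the expected loss per plant, averaged over the random structure, is therefore at most
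$$O(sx^{-3/2})+\delta h=O(sx^{-3/2})=o(s/x).$$
Some realization of the structure does at least as well. $\square$
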